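# A short convergence proof for the polyhedral Newton-min algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** The polyhedral Newton-min algorithms of Dussault, Frappier and Gilbert solve a nonlinear complementarity problem by linesearch on the squared norm of its minimum reformulation, with a positive tolerance for detecting negative kinks. Their main theorem states that an accumulation point of the iterates is a solution, provided the functions are differentiable, their derivatives are continuous at that point and the directions are bounded near it. The known proof is a nested case analysis that compares the functions at the limit, at the iterate and at a rejected trial point. We replace this analysis by one inequality between four real numbers, after which the textbook argument for the damped Newton method applies. We also give short proofs of the companion results, under the original regularity assumptions at the accumulation point: boundedness of the directions, and superlinear, quadratic or finite convergence of the hybrid algorithms, according to the smoothness of the data. The only analytic tools are the mean value inequality and the continuity of matrix inversion.

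**Keywords** complementarity problem · descent lemma · global convergence · linesearch · minimum function · polyhedral Newton-min algorithm

**Mathematics Subject Classification (2020)** 49M15 · 65K15 · 90C33

## 1 Introduction

### 1.1 The complementarity problem

Throughout the paper, $\Omega$ is an open subset of $\mathbb R^n$ and $F,G:\Omega\to\mathbb R^n$ are differentiable. The complementarity problem asks for a point $x\in\Omega$ such that

$$F(x)\geqslant0,\qquad G(x)\geqslant0,\qquad F(x)^{\mathsf T}G(x)=0. \tag{1.1}$$

Its solutions are the zeros of the residual $H$, or of the merit function $\theta$, defined by

$$H(x):=\min(F(x),G(x)),\qquad \theta(x):=\tfrac12\|H(x)\|^2,$$

with a componentwise minimum.

A Newton step on $H$ need not decrease $\theta$. The trouble comes from the *negative kinks*, where $F_i(x)=G_i(x)<0$ for some $i$. Near them, Dussault, Frappier and Gilbert [3] replace the $i$th Newton equation by two linear inequalities. They prove a global convergence theorem for a generic linesearch method [3; theorem 3.6] and apply it to three algorithms [3; theorems 3.7, 3.9 and 3.11]. We give a simpler proof of these four theorems, with no added assumption. The algorithms and the regularity notions are those of [3], but no result of that paper is used.

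### 1.2 A few related analyses

The proof of [3; theorem 3.6], the only one known to us, follows the approach of Pang [11] and of Han, Pang and Rangaraj [6]; see [7] for another use of that approach. It divides the indices into five classes according to the values of $F_i$ and $G_i$ at the limit. These classes are subdivided according to the values at the iterate and, at a negative kink, at the rejected trial point. The directions are bounded by combining Hoffman's error bound [8] with a perturbation theorem of Luo and Tseng [10]. Fast local convergence is derived from [4; theorem 7.2.18].

Methods that keep one or both arguments of the minimum nonnegative [12, 5] do not meet negative kinks. They can rely on the fact that $|\min(p,q)|\leqslant|p|$ when $q\geqslant0$, which is also our starting point.

Another short route to the convergence of a linesearch method is a descent lemma, that is, a quadratic upper bound on the merit function. Such a bound holds for upper-$C^2$ functions [1; proposition 3.2], but $\theta$ is not in that class in general. For instance, $F(x)=x-1$ and $G(x)=-x-1$ give $\theta(x)=\frac12(1+|x|)^2$.

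### 1.3 A foretaste of the proof

We show that a descent lemma does hold once $F$ and $G$ are linearized, if its first-order term is taken to be the quantity that the algorithms of [3] already test. This is lemma 2.1, the new ingredient of the paper. It is an exact inequality at a single point, so it requires no classification of the indices at a limit. The linearization error is dealt with afterwards, for all indices together, by the Lipschitz continuity of the minimum.

The other arguments are classical. Global convergence is obtained by examining the last stepsize rejected by Armijo's rule [2], as in [6, 3]. The directions are bounded by perturbing a strictly feasible point, as in the stability theory of linear inequalities [13]. Fast convergence follows from Newton's estimate applied to finitely many smooth pieces, as in [9].

Section 2 presents the directions, the descent lemma and the algorithms. Section 3 proves the convergence theorems.

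### 1.4 Notation

We write $[1:n]:=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm and its operator norm. The parts of a partition may be empty. The *mean value inequality* states that, for a map $\Phi$ differentiable at every point of a segment $[x,y]$,

$$\|\Phi(y)-\Phi(x)-\Phi'(x)(y-x)\|\leqslant\|y-x\|\sup_{z\in[x,y]}\|\Phi'(z)-\Phi'(x)\|.$$

Four constants are fixed: the kink tolerance $\tau\in(0,\infty]$, and $\eta\in[0,1)$, $\omega\in(0,\frac12)$ and $\beta\in(0,1)$.

## 2 Polyhedral Newton-min directions

### 2.1 Plain and polyhedral directions

Given $x\in\Omega$ and a partition $P=(E_F,E_G,I)$ of $[1:n]$, consider the following system in $d\in\mathbb R^n$:

$$\begin{cases}F_i(x)+F_i'(x)d=0 & \text{if } i\in E_F,\\ G_i(x)+G_i'(x)d=0 & \text{if } i\in E_G,\\ F_i(x)+F_i'(x)d\geqslant0\ \text{ and }\ G_i(x)+G_i'(x)d\geqslant0 & \text{if } i\in I.\end{cases} \tag{2.1}$$

The partitions of interest satisfy $F_i(x)\leqslant G_i(x)$ for $i\in E_F$ and $G_i(x)\leqslant F_i(x)$ for $i\in E_G$. Such a partition is called an *NM partition at $x$* if $I=\varnothing$, and a *PNM partition at $x$* if

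$$I=\{i: F_i(x)<0,\ G_i(x)<0,\ |F_i(x)-G_i(x)|<\tau\}. \tag{2.2}$$

The corresponding solutions to (2.1) are the *NM* (Newton-min) and *PNM* (polyhedral Newton-min) *directions*. In the terminology of [3], they are the plain NM directions and the secure PNM directions.

For an NM partition $P$ at $x$, let $\Phi_P$ be the map whose $i$th component is $F_i$ if $i\in E_F$ and $G_i$ if $i\in E_G$. Then $\Phi_P(x)=H(x)$, and (2.1) is the Newton equation $\Phi_P(x)+\Phi_P'(x)d=0$.

### 2.2 Descent property

Fix a PNM partition at $x$. For $d\in\mathbb R^n$, set $\sigma(x,d):=\sum_{i=1}^n\sigma_i(x,d)$, where

$$\sigma_i(x,d):=\begin{cases}F_i(x)F_i'(x)d & \text{if } i\in E_F,\\ G_i(x)G_i'(x)d & \text{if } i\in E_G,\\ H_i(x)^2\max\left(\dfrac{F_i'(x)d}{F_i(x)},\dfrac{G_i'(x)d}{G_i(x)}\right) & \text{if } i\in I.\end{cases}$$

Note that $\sigma(x,td)=t\,\sigma(x,d)$ for $t\geqslant0$. The *acceptance criterion* for a direction $d$ is

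$$\boxed{\ \sigma(x,d)\leqslant-2(1-\eta)\,\theta(x).\ } \tag{2.3}$$

This is exactly [3; (2.19)], since $\sigma_i=(\rho_i-1)H_i^2$ for the numbers $\rho_i$ of [3; (2.20)]. A PNM direction satisfies (2.3), because (2.1) gives $\sigma_i(x,d)\leqslant-H_i(x)^2$ for every $i$.

The next lemma is the only place where the kinks are examined.

**Lemma 2.1 (descent lemma for the minimum)** *Fix $x\in\Omega$, a PNM partition at $x$, an index $i$ and a step $s\in\mathbb R^n$. Set*

$$a:=F_i(x),\qquad b:=G_i(x),\qquad u:=F_i'(x)s,\qquad v:=G_i'(x)s.$$

*If $|u-v|\leqslant\tau$, then*

$$\min(a+u,b+v)^2\leqslant\min(a,b)^2+2\sigma_i(x,s)+u^2+v^2. \tag{2.4}$$

*Proof* By the symmetry in $F$ and $G$, we may assume that $a\leqslant b$ and $i\in E_F\cup I$. Write $\sigma_i:=\sigma_i(x,s)$. The right-hand side of (2.4) is then $c+v^2$, where $c:=a^2+2\sigma_i+u^2$. By definition, $au\leqslant\sigma_i$, so that

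$$0\leqslant(a+u)^2\leqslant c.$$

This proves (2.4) unless $b+v<\min(a+u,0)$, which we now assume.

The left-hand side of (2.4) is now $b(b+2v)+v^2$, and we must show that $b(b+2v)\leqslant c$. Since $c\geqslant0$, we may assume that this product is positive. Its two factors have the negative sum $2(b+v)$, so both are negative. Hence $a\leqslant b<0$ and $b-a<u-v\leqslant\tau$, which means that $i\in I$. Using $b^2\leqslant a^2$ and $1+2v/b>0$, we get

$$b(b+2v)=b^2\Big(1+\frac{2v}{b}\Big)\leqslant a^2\Big(1+\frac{2v}{b}\Big)\leqslant a^2+2\sigma_i\leqslant c. \qquad\square$$

**Corollary 2.2 (first-order upper estimate)** *Let $x_k\to\bar x$ in $\Omega$, with a PNM partition chosen at each $x_k$. Let $\{d_k\}$ be bounded and let $t_k>0$ tend to zero. Suppose that $F'$ and $G'$ are continuous at $\bar x$, or that $x_k=\bar x$ for all $k$. Then $x_k+t_kd_k\in\Omega$ for large $k$ and*

$$\theta(x_k+t_kd_k)\leqslant\theta(x_k)+t_k\,\sigma(x_k,d_k)+o(t_k). \tag{2.5}$$

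*Proof* Set $s_k:=t_kd_k$, $u_k:=F'(x_k)s_k$ and $v_k:=G'(x_k)s_k$. These three vectors are $O(t_k)$. In particular, $[x_k,x_k+s_k]\subseteq\Omega$ for large $k$. By the mean value inequality, or by differentiability at $\bar x$ if $x_k=\bar x$ for all $k$,

$$F(x_k+s_k)=F(x_k)+u_k+o(t_k),\qquad G(x_k+s_k)=G(x_k)+v_k+o(t_k).$$

The function $(y,z)\mapsto\frac12\|\min(y,z)\|^2$ is Lipschitz on bounded sets, so

$$\theta(x_k+s_k)=\tfrac12\|\min(F(x_k)+u_k,\,G(x_k)+v_k)\|^2+o(t_k).$$

Since $\tau>0$ and $u_k-v_k\to0$, lemma 2.1 applies to every index when $k$ is large. Summing (2.4) over $i$ bounds the first term on the right by $\theta(x_k)+t_k\sigma(x_k,d_k)+O(t_k^2)$. □

### 2.3 Statement of the algorithms

We say that a stepsize $\alpha>0$ is *accepted* along $d$ at $x$ if $x+\alpha d\in\Omega$ and

$$\theta(x+\alpha d)\leqslant\big(1-2\omega(1-\eta)\alpha\big)\,\theta(x). \tag{2.6}$$

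**Algorithm 2.3 (generic algorithm)** One iteration, starting from $x\in\Omega$, goes as follows.

1. *Stopping test.* Stop if $\theta(x)=0$.
2. *Partition.* Select a PNM partition at $x$.
3. *Direction.* Select a direction $d$ that satisfies (2.3), or along which the unit stepsize is accepted.
4. *Stepsize.* Let $\alpha$ be the largest accepted stepsize in $\{1,\beta,\beta^2,\dots\}$.
5. *Update.* Move to $x+\alpha d$.

Without the second option in step 3, this is [3; algorithm 2.10]. That option lets us treat the hybrid methods by the same theorem.

Step 4 is well defined. Indeed, if (2.3) holds, corollary 2.2 at the fixed point $x$ gives $\theta(x+td)\leqslant(1-2(1-\eta)t)\theta(x)+o(t)$. Since $\omega<1$ and $\theta(x)>0$, every small enough stepsize is accepted.

**Algorithm 2.4 (PNM, HNM and HNM' algorithms)** These three instances of algorithm 2.3 are algorithms 2.11, 3.8 and 3.10 of [3]. Let $d^{\rm PNM}$ denote a solution to (2.1), for the partition of step 2, that is smallest in some fixed norm. Let $d^{\rm NM}$ denote an NM direction, for any NM partition at $x$.

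- *PNM* takes $d=d^{\rm PNM}$.
- *HNM* takes $d=d^{\rm NM}$ if the unit stepsize is accepted along it or if it satisfies (2.3). Otherwise it takes $d=d^{\rm PNM}$.
- *HNM'* takes $d=d^{\rm NM}$ if the unit stepsize is accepted along it. Otherwise it takes $d=d^{\rm PNM}$.

As in [3], saying that an algorithm *generates a sequence* presupposes that the directions it asks for exist. If it stops at a point $x$, we continue the sequence with $x_k=x$, $d_k=0$ and $\alpha_k=1$.

## 3 Algorithm analysis

### 3.1 Regularity

Regularity serves to bound the directions and to obtain fast convergence. It plays no role in the main theorem 3.3.

Given a partition $P$, write the system (2.1) as

$$p(x)+A(x)d=0,\qquad q(x)+B(x)d\geqslant0. \tag{3.1}$$

We say that $P$ is *qualified at $\bar x$* if the system $A(\bar x)d=y$, $B(\bar x)d\geqslant z$ has a solution $d$ for all $y$ and $z$. This is the Mangasarian-Fromovitz condition, in the form [3; (3.2b)].

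**Definition 3.1 (NM- and PNM-regularity)** A point $\bar x\in\Omega$ is *NM-regular* if $\Phi_P'(\bar x)$ is nonsingular for every NM partition $P$ at $\bar x$. It is *PNM-regular* if it has a neighborhood $V$ such that every PNM partition at a point of $V$ is qualified at $\bar x$. □

These are definitions 2.1 and 3.1 of [3].

**Lemma 3.2 (consequences of regularity)** *Suppose that $F'$ and $G'$ are continuous at $\bar x\in\Omega$.*

1) *If $\bar x$ is PNM-regular, there is a constant $C$ such that, for $x$ near $\bar x$ and every PNM partition at $x$, (2.1) has a solution with $\|d\|\leqslant C$.*
2) *If $\bar x$ is NM-regular, there is a constant $C$ such that, for $x$ near $\bar x$, every NM partition $P$ at $x$ is an NM partition at $\bar x$, and $\Phi_P'(x)$ is nonsingular with $\|\Phi_P'(x)^{-1}\|\leqslant C$.*
3) *If $\bar x$ is a PNM-regular solution to (1.1), it is NM-regular.*

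*Proof* 1) There are finitely many partitions, so it suffices to consider one that is qualified at $\bar x$. Qualification provides a right inverse $R$ of $A(\bar x)$ and a vector $\bar d$ such that $p(\bar x)+A(\bar x)\bar d=0$ and $q(\bar x)+B(\bar x)\bar d>0$. For $x$ near $\bar x$, the matrix $A(x)R$ is close to the identity, and

$$d(x):=\bar d-R\,\big(A(x)R\big)^{-1}\big(p(x)+A(x)\bar d\big)$$

satisfies the equalities in (3.1). (If there are none, take $d(x):=\bar d$.) As $x\to\bar x$, we have $d(x)\to\bar d$. Hence, near $\bar x$, $d(x)$ is bounded and also satisfies the inequalities.

2) A strict inequality between $F_i(\bar x)$ and $G_i(\bar x)$ persists near $\bar x$, which gives the first claim. The rest follows from the continuity of matrix inversion and the finite number of partitions.

3) At a solution, the set (2.2) is empty. Every NM partition $P$ at $\bar x$ is therefore a PNM partition at $\bar x$, hence is qualified there. Thus the square matrix $\Phi_P'(\bar x)$ is surjective. □

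### 3.2 Global convergence

The following theorem contains [3; theorem 3.6]. It asks for a bound only on the directions along which the linesearch backtracks.

**Theorem 3.3 (global convergence of the generic algorithm)** *Suppose that algorithm 2.3 generates a sequence $\{x_k\}$, with directions $d_k$ and stepsizes $\alpha_k$. Let $\bar x\in\Omega$ be an accumulation point of $\{x_k\}$ at which $F'$ and $G'$ are continuous. Suppose that $\{d_k: x_k\in V,\ \alpha_k<1\}$ is bounded for some neighborhood $V$ of $\bar x$. Then $\theta(x_k)$ decreases to zero and $\bar x$ solves (1.1).*

*Proof* By (2.6), $\{\theta(x_k)\}$ is nonincreasing, so its limit is $\theta(\bar x)$ by continuity. Suppose that $\theta(\bar x)>0$. By (2.6) again,

$$2\omega(1-\eta)\,\theta(\bar x)\,\alpha_k\leqslant\theta(x_k)-\theta(x_{k+1})\to0,$$

so $\alpha_k\to0$.

Take a subsequence along which $x_k\to\bar x$, $x_k\in V$ and $\alpha_k<1$. Along it, the directions are bounded and satisfy (2.3), and the stepsizes $t_k:=\alpha_k/\beta\to0$ were rejected. Corollary 2.2 gives, for large $k$ in the subsequence, $x_k+t_kd_k\in\Omega$ and

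$$\big(1-2\omega(1-\eta)t_k\big)\,\theta(x_k)<\theta(x_k+t_kd_k)\leqslant\big(1-2(1-\eta)t_k\big)\,\theta(x_k)+o(t_k).$$

Subtracting $\theta(x_k)$, dividing by $t_k$ and passing to the limit yields $(1-\omega)(1-\eta)\,\theta(\bar x)\leqslant0$, a contradiction. □

**Theorem 3.4 (global convergence of the PNM, HNM and HNM' algorithms)** *Suppose that one of the three algorithms 2.4 generates a sequence $\{x_k\}$. Let $\bar x\in\Omega$ be a PNM-regular accumulation point of $\{x_k\}$ at which $F'$ and $G'$ are continuous. For the HNM algorithm, suppose also that $\bar x$ is NM-regular. Then $\theta(x_k)$ decreases to zero and $\bar x$ solves (1.1).*

*Proof* When $\alpha_k<1$, the direction $d_k$ is a PNM direction of least norm or, in the HNM algorithm only, an NM direction $-\Phi_P'(x_k)^{-1}H(x_k)$. By points 1 and 2 of lemma 3.2, these directions are bounded for $x_k$ near $\bar x$. Theorem 3.3 applies. □

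### 3.3 Fast convergence of the hybrid algorithms

**Theorem 3.5 (fast convergence of the HNM and HNM' algorithms)** *Under the assumptions of theorem 3.4, the sequence generated by the HNM or HNM' algorithm has the following properties.*

1) *The whole sequence converges to $\bar x$, superlinearly.*
2) *The convergence is quadratic if $F'$ and $G'$ are Lipschitz near $\bar x$.*
3) *The point $\bar x$ is reached in finitely many iterations if $F$ and $G$ are affine near $\bar x$.*

*Proof* By theorem 3.4 and lemma 3.2(3), $\bar x$ is an NM-regular solution. Let $x\neq\bar x$ be near $\bar x$, let $P$ be an NM partition at $x$, and let $d$ be the associated NM direction. Write $\Phi:=\Phi_P$. By lemma 3.2(2), we have $\Phi(\bar x)=H(\bar x)=0$ and

$$\|x+d-\bar x\|=\big\|\Phi'(x)^{-1}\big(\Phi'(x)(x-\bar x)-\Phi(x)\big)\big\|\leqslant C\,\|\Phi(\bar x)-\Phi(x)-\Phi'(x)(\bar x-x)\|. \tag{3.2}$$

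By the mean value inequality, the right-hand side is $o(\|x-\bar x\|)$. It is $O(\|x-\bar x\|^2)$ in case 2 and zero in case 3. These estimates are uniform over the finitely many partitions.

For $x$ close enough to $\bar x$, it follows that $\|x+d-\bar x\|\leqslant\frac12\|x-\bar x\|$. Therefore $\|x-\bar x\|\leqslant2\|d\|\leqslant2C\|H(x)\|$, and in particular $\theta(x)>0$. Since $H$ is Lipschitz near $\bar x$ and vanishes at $\bar x$,

$$\|H(x+d)\|=O(\|x+d-\bar x\|)=o(\|x-\bar x\|)=o(\|H(x)\|).$$

As $1-2\omega(1-\eta)>0$, the unit stepsize is accepted along $d$ when $x$ is close enough to $\bar x$.

Consequently, there is an open ball $U\subseteq\Omega$ centered at $\bar x$ such that, from any $x\in U\setminus\{\bar x\}$, both algorithms take the full NM step, which at least halves the distance to $\bar x$. Since $\bar x$ is an accumulation point, some iterate lies in $U$. All later iterates then lie in $U$ and converge to $\bar x$, and the estimates following (3.2) give the three claims. □

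Theorems 3.4 and 3.5 together contain theorems 3.7, 3.9 and 3.11 of [3]. They also show that the NM-regularity assumed in [3; theorem 3.11] for the fast convergence of HNM' follows from the other hypotheses.

## 4 Conclusion

The nonsmooth part of the convergence theory of the polyhedral Newton-min algorithms reduces to inequality (2.4). Its proof also explains the set (2.2). The square of the currently active function, increased by a second-order term, bounds the squared minimum unless the step crosses a kink from a point where both functions are negative. A short step can do so only if the two values are within $\tau$ of each other.

As in [3], the theorems are conditional. They assume that the iterates are defined and have an accumulation point at which the stated boundedness or regularity holds, and they do not cover $\tau=0$.
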